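# Linear convergence of penalized alternating projections for weighted low-rank Hankel optimization: generic data and the sharp gap threshold

Claude

*Autonomous unpublished manuscript*

**Abstract** The penalized method of alternating projections (pMAP) of Shen, Chen, Qi and Xiu is known to converge linearly when all weights are positive and an accumulation point of rank $r+p$ satisfies $\sigma_r/\sigma_{r+1}\ge 1+8pr\rho/w_0^2$. Here $\rho$ is the penalty parameter and $w_0$ is the smallest weight. We prove that, for positive weights and data outside a set of measure zero, no gap is needed: pMAP converges R-linearly from every initial point for all but finitely many $\rho$. For large $\rho$, the convergence factor is at most $1-1/(C\rho)$ and the limit is within $C/\rho$ of an exact KKT point of the Hankel problem, with $C$ independent of $\rho$ and of the initial point. With $\rho$ of order $1/\epsilon$, all but $O(\epsilon^{-1}\log(1/\epsilon))$ iterates are therefore within $\epsilon$ of a KKT point. For arbitrary data, we lower the gap condition to $\sigma_r/\sigma_{r+1}>1+\rho/w_0^2$ and show that it identifies the unique global minimizer of the penalty problem. A version of this condition allows zero weights. Examples of size $2\times2$ show that the orders and the threshold cannot be improved in general.

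**Keywords** Hankel matrix · Alternating projections · Linear convergence · Quadratic penalty · Generic data

**Mathematics Subject Classification** 47B35 · 65F55 · 90C26 · 90C30

## 1 Introduction

This paper concerns the speed of a penalty method for the problem

$$\min\ f(X):=\tfrac12\|W\circ(X-A)\|^2,\quad\text{s.t. } X\in\mathbb M_r\cap\mathbb H. \tag{1}$$

Here $\mathbb H$ is the space of $k\times\ell$ Hankel matrices, $\mathbb M_r$ is the set of matrices of rank at most $r$, and $1\le r<k\le\ell$. The norm is the Frobenius norm and $\circ$ is the entrywise product. The data $A$ and the weight matrix $W\ge0$ belong to $\mathbb H$. Problem (1) models the denoising of a time series and, when some weights vanish, its completion [9].

Below we recall the method and its known rate, discuss related convergence results, and then describe what is new.

### 1.1 The method and its known rate

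Let $d(X)$ be the distance from $X$ to $\mathbb M_r$ and let $g:=d^2/2$. Shen, Chen, Qi and Xiu [18] replace (1) by

$$\min\ F_\rho(X):=f(X)+\rho g(X),\quad\text{s.t. } X\in\mathbb H. \tag{2}$$

Starting from $X^0\in\mathbb H$, their method pMAP picks a nearest point $Z^\nu$ of $\mathbb M_r$ to $X^\nu$ and sets

$$X^{\nu+1}=\frac{W^{(2)}\circ A+\rho\,\Pi_{\mathbb H}(Z^\nu)}{W^{(2)}+\rho},\qquad W^{(2)}:=W\circ W. \tag{3}$$

The division is entrywise and $\Pi_{\mathbb H}$ is the orthogonal projection onto $\mathbb H$.

Write $w_0$ and $w_1$ for the smallest and largest entries of $W$. The main result on the rate is [18, Thm. 3]. It assumes $w_0>0$ and an accumulation point $\widehat X$ of rank $r+p>r$ with

$$\frac{\sigma_r(\widehat X)}{\sigma_{r+1}(\widehat X)}\ge 1+\frac{8pr}{\epsilon_0},\qquad \epsilon_0:=\frac{w_0^2}{\rho}. \tag{4}$$

It concludes that $X^\nu\to\widehat X$, eventually with contraction factor $(1+3\epsilon_0/4)/(1+\epsilon_0)$.

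Condition (4) is demanding: for $k=500$, $r=20$ and $\widehat X$ of full rank, $8pr=76\,800$. It also cannot be checked before the limit is known, and it excludes missing data.

### 1.2 On related convergence results

Without the objective, (3) is Cadzow's method, for which we refer to [1, 9, 15]. With the objective, it is a proximal distance algorithm. Keys, Zhou and Lange [12] bound the objective error of such algorithms by $O(\rho/\nu)$ in the convex case, and they also study nonconvex constraints. For fixed $\rho$, convergence of bounded sequences belongs to the Kurdyka–Łojasiewicz theory [3], where the rate depends on an exponent that is usually unknown. That theory was recently extended to growing penalty parameters by Xu, Li and Pong [20], and to vanishing smoothing parameters by Tao [19]. Goyens and Grapiglia [10] study the complexity of quadratic penalty methods when the constraints satisfy a Polyak–Łojasiewicz condition.

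The closest result on generic data is that of Drusvyatskiy, Ioffe and Lewis [7]. They show that a generic linear perturbation of a semialgebraic function has finitely many critical points, which vary smoothly with the perturbation. We use their dimension argument, together with the error bound scheme of Luo and Tseng [14]. Applied to (2) one $\rho$ at a time, these ideas give no control of the constants as $\rho\to\infty$, which is the regime in which (2) approximates (1).

### 1.3 Our approach and main contributions

We treat the stationary points of (2) as functions of both the data and $1/\rho$. A symmetry of second derivatives expresses their derivative in $1/\rho$ as the derivative in the data of the squared norm of the multiplier. The Hankel structure keeps the multiplier bounded. For generic data, this controls both derivatives as $\rho\to\infty$, even at points of rank less than $r$. The results are as follows.

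(i) Let $W>0$ and let $A$ lie outside a set of measure zero. Then pMAP converges R-linearly from every $X^0$, for all but finitely many $\rho$, with no gap condition. For large $\rho$ the factor is at most $1-1/(C\rho)$, which has the same order as the factor in [18], and the limit is within $C/\rho$ of an exact KKT point of (1). We also bound the number of iterates that are far from the KKT points (Theorem 2).

(ii) For every $A$ and $W>0$, the factor $8pr$ in (4) can be replaced by $1$, with strict inequality. The limit is then the unique global minimizer of (2). A weaker condition, which allows zero weights, still gives linear convergence (Theorem 3).

(iii) Let $W>0$ and let $d(A)$ and $\|X^0-A\|$ be small relative to $\sigma_r(A)$. Then, for every $\rho$, pMAP converges linearly to the global minimizer of (2) from the first iteration on (Theorem 4).

Result (i) is the main one. Its constants depend on $A$ and are not explicit, and it does not assert that the limit is a minimizer.

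Section 2 studies the stationary points of (2), and Sect. 3 contains the convergence theorems. Section 4 gives the examples on sharpness. Complex data are covered in Sect. 5, and Sect. 6 concludes.

## 2 Stationary points of the penalty problem

The goal of this section is an error bound for (2) whose constants do not depend on $\rho$. All matrices are real until Sect. 5.

### 2.1 Notation

Let $n:=k+\ell-1=\dim\mathbb H$. We write $d_s(X)$ for the distance from $X$ to $\mathbb M_s$, so that $d=d_r$, and we put $\mathbb V_s:=\mathbb M_s\cap\mathbb H$. The set of nearest points of $\mathbb M_r$ to $X$ is $\mathcal P(X)$. Each $Z\in\mathcal P(X)$ is a truncated singular value decomposition (SVD) of $X$. Hence $\|Z\|\le\|X\|$ and $\langle X,X-Z\rangle=d(X)^2$.

For $X\in\mathbb H$ and $Z\in\mathcal P(X)$, the *residual* is

$$E:=\nabla f(X)+\rho\,\Pi_{\mathbb H}(X-Z),\qquad \nabla f(X)=W^{(2)}\circ(X-A). \tag{5}$$

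**Definition 1** A point $X\in\mathbb H$ is *stationary* for (2) if $E=0$ for some $Z\in\mathcal P(X)$. The set of stationary points is denoted by $\mathcal S_\rho$. A point $\overline X\in\mathbb V_r$ is a *KKT point* of (1) if $\nabla f(\overline X)+\Pi_{\mathbb H}(\Lambda)=0$ for some $\Lambda$ in the limiting normal cone of $\mathbb M_r$ at $\overline X$.

By [17, Example 8.53], a KKT point is feasible and satisfies the first-order condition of [18, Def. 1]. At rank $r$ this is the usual Lagrange condition. At lower rank the normal cone is larger and the condition is weaker.

We use the following standard facts on semialgebraic sets [6]:

- They admit cylindrical decompositions into $C^1$ cells.
- Semialgebraic maps do not increase dimension, and injective ones preserve it.
- A semialgebraic function is continuous off a set of lower dimension.
- Semialgebraic functions of one variable are piecewise monotone, with a uniform bound on the number of pieces in any semialgebraic family.

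### 2.2 Boundedness of the multipliers

We begin with an auxiliary error bound. For other rank-constrained sets, such bounds are studied in [4].

**Lemma 1** *There is $C_0\ge1$, depending only on $k,\ell,r$, such that $\operatorname{dist}(X,\mathbb V_s)\le C_0\,d_s(X)$ for all $X\in\mathbb H$ and $0\le s\le r$.*

***Proof*** For $x\in\mathbb R^n$, let $H_m(x)$ be the $m\times(n+1-m)$ Hankel matrix generated by $x$. We use the following fact, due to Gruson and Peskine [11] (see also [5]). For $j\le m\le n+1-j$, the linear span of the $j\times j$ minors of $H_m(x)$, viewed as polynomials in $x$, does not depend on $m$.

To verify it, define a linear functional on polynomials by $\varphi(z^i)=x_{i+1}$. The minor with row indices $a_v$ and column indices $b_v$, counted from zero, equals

$$\frac1{j!}\,\varphi^{\otimes j}\big(\det[z_u^{a_v}]\,\det[z_u^{b_v}]\big).$$

Let $V$ be the Vandermonde determinant of $z_1,\dots,z_j$, and let $S_e$ be the space of symmetric polynomials of degree at most $e$ in each variable. The two families of determinants span $VS_{m-j}$ and $VS_{n+1-m-j}$. The space $S_e$ consists of the polynomials of degree at most $e$ in the elementary symmetric functions. So the products span $V^2S_{n+1-2j}$, which is independent of $m$.

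Now let $j=s+1$ and $X=H_k(x)$. The norm of the vector of $i\times i$ minors of a matrix is comparable to $\sigma_1\cdots\sigma_i$. Applying the fact to minors of orders $j$ and $j-1$ therefore gives

$$\sigma_j(H_j(x))\le C\sigma_j(X)\le Cd_s(X).$$

Choose a unit vector $u\in\mathbb R^j$ with $\|u^TH_j(x)\|=\sigma_j(H_j(x))$. The map $T_u:y\mapsto u^TH_j(y)$ is onto, because its adjoint is multiplication by a nonzero polynomial. By compactness, its smallest singular value is bounded below uniformly in $u$. Hence some $y\in\ker T_u$ satisfies $\|x-y\|\le C'd_s(X)$. The $j\times j$ minors of $H_j(y)$ vanish, so those of $H_k(y)$ vanish too. Thus $H_k(y)\in\mathbb V_s$. □

**Proposition 1** *There is $\kappa\in(0,1)$, depending only on $k,\ell,r$, such that*

$$\|\Pi_{\mathbb H}(X-Z)\|\ge\kappa\,d(X)\qquad\text{for all } X\in\mathbb H,\ Z\in\mathcal P(X). \tag{6}$$

***Proof*** Put $R:=X-Z$ and assume $d:=\|R\|>0$. We drop the argument $X$ from $d_j$ and $\sigma_j$. Let $s$ be the largest index in $\{1,\dots,r\}$ with

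$$\sigma_s\ge C_0d_s+2C_0^2d_s^2/d, \tag{7}$$

and let $s=0$ if there is none. Define $L_r:=1$ and $L_{j-1}:=(1+C_0)L_j+2C_0^2L_j^2$. We have $d_{j-1}\le d_j+\sigma_j$, and (7) fails for all indices $j$ with $s<j\le r$. Downward induction gives $d_s\le L_sd\le L_0d$.

By Lemma 1, $X=Y+N$ with $Y\in\mathbb V_s$, $N\in\mathbb H$ and $\|N\|\le C_0d_s$. We claim that $\langle Y,R\rangle\le d^2/2$.

This is clear if $s=0$. Otherwise, work in the bases of an SVD that produces $Z$, and partition after the first $s$ rows and columns. By (7), the block $Y_{11}$ has smallest singular value at least $2C_0^2d_s^2/d>0$. Since $\operatorname{rank}Y\le s$ and $X$ is diagonal,

$$Y_{22}=N_{21}Y_{11}^{-1}N_{12},\qquad\text{so}\qquad \|Y_{22}\|\le d/2.$$

The matrix $R$ is supported in the $(2,2)$ block, which proves the claim.

It follows that $\langle N,\Pi_{\mathbb H}(R)\rangle=\langle X,R\rangle-\langle Y,R\rangle\ge d^2/2$. As $\|N\|\le C_0L_0d$, we may take $\kappa=1/(2C_0L_0)$. □

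Combining (5) and (6) bounds the multiplier $\rho(X-Z)$:

$$\rho\,d(X)\le\big(\|E\|+\|\nabla f(X)\|\big)/\kappa. \tag{8}$$

**Theorem 1** *Let $W\ge0$, $\rho_j\to\infty$ and $X_j\to\overline X$ in $\mathbb H$. If the residuals of $X_j$ for the parameters $\rho_j$ tend to zero, then $\overline X$ is a KKT point of (1).*

***Proof*** By (8), the matrices $\Lambda_j:=\rho_j(X_j-Z_j)$ are bounded. Hence $Z_j\to\overline X$ and $\overline X\in\mathbb V_r$. Each $\Lambda_j$ is a proximal normal to $\mathbb M_r$ at $Z_j$, so any cluster point $\Lambda$ is a limiting normal at $\overline X$. Passing to the limit in (5) gives $\nabla f(\overline X)+\Pi_{\mathbb H}(\Lambda)=0$. □

***Remark 1*** This is [18, Thm. 1] without its constraint qualification, which requires that no nonzero normal to $\mathbb M_r$ lie in $\mathbb H^\perp$. That qualification fails at every point of $\mathbb V_r$ of rank $r$ once $k\ge r+2$. Indeed, let $u(z)$ be the polynomial of the linear recurrence of order $r$. The coefficient vectors of $u$ and $zu$ give left null vectors $u_0,u_1$ and right null vectors $v_0,v_1$. The nonzero normal $u_1v_0^T-u_0v_1^T$ has vanishing anti-diagonal sums.

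### 2.3 Dependence on the data and the penalty parameter

The next lemma is in the spirit of the Puiseux theorem with parameters [16]. We give a direct proof.

**Lemma 2** *Let $U\subset\mathbb R^n$ be open and semialgebraic, and let $\tau:U\to(0,\infty]$ be continuous and semialgebraic. Let $\phi$ be a $C^1$ semialgebraic function on $\{(B,t):B\in U,\ 0<t<\tau(B)\}$ that is bounded above each compact subset of $U$ in absolute value. Then every $B\in U$ outside a semialgebraic set of dimension less than $n$ has a neighbourhood $U'$ such that $\nabla_B\phi$ is bounded on $U'\times(0,t')$ for some $t'>0$.*

***Proof*** The limit $\psi(B):=\lim_{t\downarrow0}\|\nabla_B\phi(B,t)\|$ exists in $[0,\infty]$ by piecewise monotonicity. Let $Q\subset U$ be a closed box. For small $t$, the function $\phi(\cdot,t)$ is uniformly bounded on $Q$. It also has a uniformly bounded number of monotone pieces on each segment parallel to an axis. Hence $\int_Q\|\nabla_B\phi(B,t)\|\,dB$ stays bounded as $t\downarrow0$. By Fatou's lemma, the semialgebraic set $\{\psi=\infty\}$ has measure zero, and so has dimension less than $n$.

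Off this set, define

$$\tau_1(B):=\sup\big\{s\le\min\{1,\tau(B)\}:\ \|\nabla_B\phi(B,t)\|\le\psi(B)+1\ \text{ for } 0<t<s\big\}.$$

This function is positive and semialgebraic. Outside a closed semialgebraic set of dimension less than $n$, both $\psi$ and $\tau_1$ are continuous. Near any remaining point, $\psi$ is bounded and $\tau_1$ is bounded away from zero. □

**Proposition 2** *Let $W>0$. There is a semialgebraic set $\mathcal N\subset\mathbb H$ of dimension less than $n$ with the following property. For each $A\in\mathbb H\setminus\mathcal N$ there are $\rho_*\ge1$, a finite set $\mathcal R\subset(0,\rho_*)$ and a finite set $\mathcal K$ of KKT points of (1) such that the following hold.*

*(i) For each $\rho\notin\mathcal R$, the set $\mathcal S_\rho$ is finite. Moreover, there are $\eta,C>0$ such that, whenever $X\in\mathbb H$ has a residual with $\|E\|\le\eta$, some $Y\in\mathcal S_\rho$ satisfies*

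$$\|X-Y\|\le C\|E\|,\qquad |F_\rho(X)-F_\rho(Y)|\le C\|E\|^2. \tag{9}$$

*(ii) For $\rho\ge\rho_*$, the constants $\eta$ and $C$ and a bound $m$ on the size of $\mathcal S_\rho$ can be chosen independently of $\rho$, and $\operatorname{dist}(Y,\mathcal K)\le C/\rho$ for all $Y\in\mathcal S_\rho$.*

***Proof*** For $B\in\mathbb H$ and $t>0$, define

$$S(B,t):=\big\{X\in\mathbb H:\ B=W^{(2)}\circ X+t^{-1}\Pi_{\mathbb H}(X-Z)\ \text{ for some } Z\in\mathcal P(X)\big\}.$$

With $B=W^{(2)}\circ A$ and $t=1/\rho$, we have $\mathcal S_\rho=S(B,t)$, and a point with residual $E$ lies in $S(B+E,t)$. The map $A\mapsto B$ is a linear bijection of $\mathbb H$, so we may construct the exceptional set in terms of $B$. From $(W^{(2)}+\rho)\circ X=B+\rho\Pi_{\mathbb H}(Z)$ and $\|Z\|\le\|X\|$ we get

$$\|X\|\le\|B\|/w_0^2\qquad\text{for } X\in S(B,t). \tag{10}$$

**Step 1: finitely many branches.** Let $\Gamma:=\{(X,\Pi_{\mathbb H}(Z)):X\in\mathbb H,\ Z\in\mathcal P(X)\}$. The projection onto any closed set is monotone, so $\langle X-X',P-P'\rangle\ge0$ for $(X,P),(X',P')\in\Gamma$. Thus $(X,P)\mapsto X+P$ is injective on $\Gamma$, and $\dim\Gamma\le n$. The set

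$$\mathcal G:=\{(B,t,X,g(X)):\ t>0,\ X\in S(B,t)\}$$

is a semialgebraic image of $\Gamma\times(0,\infty)$. Hence $\dim\mathcal G\le n+1$.

Take a cylindrical $C^1$ cell decomposition, in the displayed order of the variables, that is compatible with $\mathcal G$ and with $\{t>0\}$. Over an open cell of the $(B,t)$-space, the dimension bound forces each cell of $\mathcal G$ to be a graph. On such an open cell,

$$S(B,t)=\{X_1(B,t),\dots,X_m(B,t)\},$$

where $X_i$ and $g(X_i)$ are $C^1$ and semialgebraic.

We discard the cells of the $B$-space that are not open. For $B$ in an open cell $U$, the point $(B,t)$ lies in an open cell for all but finitely many $t>0$. The reciprocals of these finitely many values form $\mathcal R$.

**Step 2: derivatives of the branches.** Define the $C^1$ functions

$$c_i(B,t):=\tfrac12\|W\circ X_i\|^2-\langle B,X_i\rangle+g(X_i)/t,\qquad u_i(B,t):=g(X_i)/t^2.$$

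Fix a point $(B,t)$, and take $Z$ from the definition of $X_i\in S(B,t)$. Replacing $g(X_i)$ by $\frac12\|X_i-Z\|^2$ in $c_i$ gives a $C^1$ majorant that touches $c_i$ at this point. The two functions therefore have the same gradient there. In the gradient of the majorant, the terms involving derivatives of $X_i$ cancel by the equation defining $S(B,t)$. Consequently,

$$\nabla_Bc_i=-X_i,\qquad\partial_tc_i=-u_i.$$

The right-hand sides are $C^1$. So $c_i$ is $C^2$, and equality of its mixed derivatives yields

$$\partial_tX_i=\nabla_Bu_i. \tag{11}$$

**Step 3: proof of (i).** Let $B=W^{(2)}\circ A$ and $\rho=1/t\notin\mathcal R$. Choose $\eta$ so that $(B',t)$ lies in the same open cell as $(B,t)$ whenever $\|B'-B\|\le\eta$. Let $C$ bound the derivatives $D_BX_i$ on this ball.

If $\|E\|\le\eta$, then $X=X_i(B+E,t)$ for some $i$. The point $Y:=X_i(B,t)$ satisfies $\|X-Y\|\le C\|E\|$. Moreover,

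$$F_\rho(X)-F_\rho(Y)=c_i(B+E,t)-c_i(B,t)-\langle\nabla_Bc_i(B+E,t),E\rangle.$$

Since $\nabla_Bc_i$ is $C$-Lipschitz on the ball, this is at most $C\|E\|^2/2$ in absolute value.

**Step 4: proof of (ii).** Consider the lowest open cell above $U$ in $\{t>0\}$. It has the form $\{B\in U,\ 0<t<\tau(B)\}$. On it, (10) bounds $X_i$ independently of $t$, and (6) gives

$$u_i\le\|B-W^{(2)}\circ X_i\|^2/(2\kappa^2).$$

Lemma 2 therefore applies to $u_i$ and to each coordinate of $X_i$. We discard the resulting exceptional sets for the finitely many $U$ and $i$. This completes the definition of $\mathcal N$.

For each remaining $B$, there are $\eta,C>0$ and $t_*\in(0,1]$ such that the set $\{\|B'-B\|\le\eta\}\times(0,t_*]$ lies in the lowest cell, and $\|D_BX_i\|\le C$ and $\|\nabla_Bu_i\|\le C$ on it. Put $\rho_*:=1/t_*$. Step 3 then holds with the same constants for all $\rho\ge\rho_*$.

By (11), $\|\partial_tX_i(B,t)\|\le C$. So the limit $\overline X_i:=\lim_{t\downarrow0}X_i(B,t)$ exists, and $\|X_i(B,t)-\overline X_i\|\le Ct$. By Theorem 1, each $\overline X_i$ is a KKT point. We take $\mathcal K:=\{\overline X_1,\dots,\overline X_m\}$. □

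## 3 Convergence of pMAP

We first treat generic data, and then turn to conditions that apply to a given $A$. Throughout, ties in the choice of $Z^\nu$ may be broken arbitrarily.

### 3.1 Descent

Let $E^\nu$ be the residual of the pair $(X^\nu,Z^\nu)$. Formula (3) reads

$$X^{\nu+1}-X^\nu=-E^\nu/(W^{(2)}+\rho).$$

As observed in [18], $X^{\nu+1}$ minimizes the quadratic $f(X)+\frac\rho2\|X-Z^\nu\|^2$ over $\mathbb H$. This quadratic majorizes $F_\rho$ and agrees with it at $X^\nu$, where its gradient on $\mathbb H$ is $E^\nu$. Hence

$$F_\rho(X^\nu)-F_\rho(X^{\nu+1})\ge\frac{\|E^\nu\|^2}{2(\rho+w_1^2)}. \tag{12}$$

It follows that $E^\nu\to0$ and $X^{\nu+1}-X^\nu\to0$. Since $\mathcal P$ has a closed graph and is locally bounded, every accumulation point is stationary. By (12), every global minimizer of (2) is stationary as well. When $W>0$, a global minimizer exists because $F_\rho$ is coercive.

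### 3.2 Linear convergence without a gap

**Theorem 2** *Let $W>0$, and let $A$ lie outside the set $\mathcal N$ of Proposition 2, which has measure zero in $\mathbb H$. Let $\rho_*$, $\mathcal R$ and $\mathcal K$ be as in that proposition. There is a constant $C$, independent of $\rho$, such that the following hold for every $X^0\in\mathbb H$.*

*(i) If $\rho\notin\mathcal R$, then $\{X^\nu\}$ converges R-linearly to a point $\widehat X\in\mathcal S_\rho$.*

*(ii) If $\rho\ge\rho_*$, then*

$$\limsup_{\nu\to\infty}\|X^\nu-\widehat X\|^{1/\nu}\le1-\frac1{C\rho},\qquad\operatorname{dist}(\widehat X,\mathcal K)\le\frac C\rho.$$

*(iii) If $\rho\ge\rho_*$ and $\epsilon>0$, then $\operatorname{dist}(X^\nu,\mathcal K)\le\epsilon+C/\rho$ for all but at most*

$$C\rho\,\log\big(2+F_\rho(X^0)/\epsilon^2\big)$$

*indices $\nu$.*

***Proof*** Let $\eta$ and $C_1\ge\max\{1,w_1^{-2}\}$ be constants for which (9) holds.

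(i) Since $E^\nu\to0$, (9) gives $\operatorname{dist}(X^\nu,\mathcal S_\rho)\to0$. The set $\mathcal S_\rho$ is finite and the steps tend to zero, so $X^\nu$ converges to some $\widehat X\in\mathcal S_\rho$. For large $\nu$, the point $Y$ in (9) must be $\widehat X$.

Put $\Delta_\nu:=F_\rho(X^\nu)-F_\rho(\widehat X)\ge0$. For large $\nu$, (9) and (12) yield

$$\Delta_\nu\le2C_1(\rho+w_1^2)(\Delta_\nu-\Delta_{\nu+1}),\qquad\|X^\nu-\widehat X\|^2\le2C_1^2(\rho+w_1^2)\Delta_\nu.$$

Therefore

$$\limsup_{\nu\to\infty}\|X^\nu-\widehat X\|^{1/\nu}\le\Big(1-\frac1{2C_1(\rho+w_1^2)}\Big)^{1/2}\le1-\frac1{4C_1(\rho+w_1^2)}.$$

(ii) This follows from the last bound and Proposition 2(ii), because $C_1$ does not depend on $\rho\ge\rho_*\ge1$.

(iii) Let $\mathcal L:=\{0\}\cup F_\rho(\mathcal S_\rho)$, which has at most $m+1$ elements. We claim that there is $C_2\ge1$, independent of $\rho\ge\rho_*$, such that for *all* $X\in\mathbb H$ and each residual $E$ of $X$,

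$$\operatorname{dist}(X,\mathcal S_\rho)\le C_2\|E\|,\qquad\operatorname{dist}(F_\rho(X),\mathcal L)\le C_2\|E\|^2. \tag{13}$$

For $\|E\|\le\eta$ this is (9). Suppose that $\|E\|>\eta$. By (10),

$$\|X\|\le\big(\|W^{(2)}\circ A\|+\|E\|\big)/w_0^2=O(\|E\|),$$

with an implied constant independent of $\rho$. The set $\mathcal S_\rho$ is nonempty and bounded uniformly in $\rho$, so the first inequality follows. We also obtain $\|\nabla f(X)\|=O(\|E\|)$ and $f(X)=O(\|E\|^2)$. By (8) and $\rho\ge1$, we have $\rho g(X)=O(\|E\|^2)$. Hence $0\le F_\rho(X)=O(\|E\|^2)$, which proves the second inequality.

Now put $v_\nu:=F_\rho(X^\nu)$ and $h(v):=\operatorname{dist}(v,\mathcal L)+\epsilon^2$. Call $\nu$ *far* if $\operatorname{dist}(X^\nu,\mathcal S_\rho)>\epsilon$. For a far index, (13) gives $\|E^\nu\|^2\ge h(v_\nu)/(2C_2^2)$. By (12),

$$v_\nu-v_{\nu+1}\ge\theta h(v_\nu),\qquad\theta:=\frac1{4C_2^2(\rho+w_1^2)}\le1.$$

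The function $h$ is 1-Lipschitz, so $h\le2h(v_\nu)$ on $[v_\nu-\theta h(v_\nu),v_\nu]$. Each far index therefore satisfies

$$\int_{v_{\nu+1}}^{v_\nu}\frac{dv}{h(v)}\ge\frac\theta2.$$

These intervals do not overlap and lie in $[0,v_0]$. On the other hand,

$$\int_0^{v_0}\frac{dv}{h(v)}\le\sum_{\lambda\in\mathcal L}\int_0^{v_0}\frac{dv}{|v-\lambda|+\epsilon^2}\le2(m+1)\log\Big(1+\frac{v_0}{\epsilon^2}\Big).$$

So there are at most $4(m+1)\theta^{-1}\log(1+v_0/\epsilon^2)$ far indices. Every other iterate is within $\epsilon$ of $\mathcal S_\rho$, and Proposition 2(ii) finishes the proof. □

***Remark 2*** (On complexity) Fix $X^0$, let $\epsilon$ be small, and take $\rho=C/\epsilon$. Since $F_\rho(X^0)=O(\rho)$, all but $O(\epsilon^{-1}\log(1/\epsilon))$ iterates lie within $2\epsilon$ of an exact KKT point. This count includes any time spent near saddle points. By comparison, (12) alone bounds the number of iterates with $\|E^\nu\|>\epsilon$ by $O(\rho F_\rho(X^0)/\epsilon^2)$, and it says nothing about their distance to a KKT point.

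### 3.3 The sharp gap condition

When $\sigma_r(X)>0$, write $\delta(X):=\sigma_{r+1}(X)/\sigma_r(X)$. The following lemma is a case of Federer's estimates for projections [8].

**Lemma 3** *Let $Z\in\mathcal P(X)$ and $Z'\in\mathcal P(X')$, with $\sigma_r(X),\sigma_r(X')>0$. Then*

$$\langle X-Z,Y-Z\rangle\le\tfrac12\delta(X)\|Y-Z\|^2\qquad\text{for all } Y\in\mathbb M_r, \tag{14}$$

$$\Big(1-\frac{\delta(X)+\delta(X')}2\Big)\|Z-Z'\|\le\|X-X'\|. \tag{15}$$

***Proof*** If $\delta(X)=0$, then $X=Z$ and (14) is trivial. Otherwise $Z$ is a nearest point of $\mathbb M_r$ to $Z+(X-Z)/\delta(X)$. Comparing $Z$ with $Y$ and expanding the squares gives (14). Add (14) for $(X,Z,Z')$ to (14) for $(X',Z',Z)$. The result is

$$\|Z-Z'\|^2-\langle X-X',Z-Z'\rangle\le\tfrac12\big(\delta(X)+\delta(X')\big)\|Z-Z'\|^2,$$

which implies (15). □

Suppose that $\sigma_r(\widehat X)>\sigma_{r+1}(\widehat X)$. Let $\widehat Z$ be the unique element of $\mathcal P(\widehat X)$, and let $\mathcal T$ be the tangent space of the rank-$r$ manifold at $\widehat Z$. Define

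$$\omega:=\min\big\{\|W\circ Y\|^2+\rho\|\Pi_{\mathcal T^\perp}(Y)\|^2:\ Y\in\mathbb H,\ \|Y\|=1\big\},\qquad\alpha:=\frac{w_0^2}{\rho+w_0^2}.$$

We always have $\omega\ge w_0^2$. If some weights vanish, then $\omega>0$ exactly when no nonzero $Y\in\mathbb H\cap\mathcal T$ satisfies $W\circ Y=0$. We also use the norm $\|Y\|_\rho:=(\|W\circ Y\|^2+\rho\|Y\|^2)^{1/2}$.

**Theorem 3** *Let $W\ge0$, $A\in\mathbb H$ and $\rho>0$. Let $\widehat X$ be an accumulation point of $\{X^\nu\}$ with $\sigma_r(\widehat X)>\sigma_{r+1}(\widehat X)$, and put $\delta:=\delta(\widehat X)$.*

*(i) Suppose that $\delta<\omega/(\rho+\omega)$. Then $X^\nu\to\widehat X$, and $\|X^{\nu+1}-\widehat X\|_\rho\le c\|X^\nu-\widehat X\|_\rho$ for large $\nu$, for any $c$ with*

$$1-\frac{\omega-\rho\delta/(1-\delta)}{\rho+w_1^2}<c<1.$$

*(ii) Suppose that $W>0$ and $\delta<\alpha$, that is, $\sigma_r(\widehat X)>(1+\rho/w_0^2)\,\sigma_{r+1}(\widehat X)$. Then $\widehat X$ is the unique global minimizer of (2). Moreover, $\|X^{\nu+1}-\widehat X\|\le c\|X^\nu-\widehat X\|$ for large $\nu$, for any $c$ with $(1-\alpha)/(1-\delta)<c<1$.*

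***Proof*** The point $\widehat X$ is stationary, and so it is a fixed point of (3).

(i) Near $\widehat X$, the map $\mathcal P$ is single-valued and smooth, because it multiplies $X$ by an isolated spectral projector of $XX^T$. It is the gradient of the convex function $\frac12\|X\|^2-g(X)$. Its derivative $D$ at $\widehat X$ is therefore symmetric and positive semidefinite. The range of $D$ lies in $\mathcal T$, and $\|D\|\le1/(1-\delta)$ by (15). Thus

$$0\le\langle Y,DY\rangle\le\|\Pi_{\mathcal T}(Y)\|^2/(1-\delta).$$

The derivative of the iteration map at $\widehat X$ is $JY=\rho\,\Pi_{\mathbb H}(DY)/(W^{(2)}+\rho)$. It is self-adjoint and positive semidefinite on $\mathbb H$ for the inner product of $\|\cdot\|_\rho$, with quadratic form $\rho\langle Y,DY\rangle$. For $Y\in\mathbb H$,

$$\begin{aligned}\|Y\|_\rho^2-\rho\langle Y,DY\rangle&\ge\|W\circ Y\|^2+\rho\|\Pi_{\mathcal T^\perp}(Y)\|^2-\frac{\rho\delta}{1-\delta}\|\Pi_{\mathcal T}(Y)\|^2\\&\ge\Big(\omega-\frac{\rho\delta}{1-\delta}\Big)\frac{\|Y\|_\rho^2}{\rho+w_1^2}.\end{aligned}$$

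Hence the norm of $J$ is less than $c$. The iteration then contracts towards $\widehat X$ with factor $c$ on a small ball around $\widehat X$. The sequence enters this ball because $\widehat X$ is an accumulation point.

(ii) Let $X\in\mathbb H$ and $Z\in\mathcal P(X)$. Put $\Delta:=X-\widehat X$, $G:=Z-\widehat Z$ and $\widehat R:=\widehat X-\widehat Z$. Stationarity gives $\langle\nabla f(\widehat X)+\rho\widehat R,\Delta\rangle=0$. Expanding the squares and using (14), we obtain

$$\begin{aligned}F_\rho(X)-F_\rho(\widehat X)&=\tfrac12\|W\circ\Delta\|^2+\tfrac\rho2\|\Delta-G\|^2-\rho\langle\widehat R,G\rangle\\&\ge\tfrac12\|W\circ\Delta\|^2+\tfrac\rho2\big(\|\Delta-G\|^2-\delta\|G\|^2\big).\end{aligned}$$

Minimizing over $G$ shows that, at any stationary point with $\delta<1$,

$$F_\rho(X)-F_\rho(\widehat X)\ge\tfrac12\|W\circ\Delta\|^2-\frac{\rho\delta}{2(1-\delta)}\|\Delta\|^2. \tag{16}$$

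The condition $\delta<\alpha$ is equivalent to $\rho\delta/(1-\delta)<w_0^2$. So $\widehat X$ is the unique global minimizer.

Since $\omega\ge w_0^2$, part (i) gives $X^\nu\to\widehat X$. Finally, (3) and (15) give

$$\|X^{\nu+1}-\widehat X\|\le(1-\alpha)\|Z^\nu-\widehat Z\|\le\frac{1-\alpha}{1-\frac12(\delta(X^\nu)+\delta)}\,\|X^\nu-\widehat X\|, \tag{17}$$

and $\delta(X^\nu)\to\delta$. □

***Remark 3*** (Comparison with (4)) Condition (4) implies $\delta\le\epsilon_0/(8+\epsilon_0)<\alpha$. It also implies $(1-\alpha)/(1-\delta)\le(1+\epsilon_0/8)/(1+\epsilon_0)$. Part (ii) thus contains the linear convergence statement of [18, Thm. 3], with a smaller factor. It also shows that (4) can hold only at the global minimizer of (2), whereas Theorem 2 covers every possible limit for generic data. The certificate (16) is related to the tightness conditions for convex envelopes of rank penalties in [2, 13].

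### 3.4 A condition on the data

The gap at the limit can be guaranteed in advance, for all $\rho$ at once.

**Theorem 4** *Let $W>0$. There is $c_0>0$, depending only on $k,\ell,r$ and $w_1/w_0$, with the following property. Suppose that $\sigma_r(A)>0$ and*

$$\max\{d(A),\|X^0-A\|\}\le c_0\,\sigma_r(A).$$

*Then, for every $\rho>0$, problem (2) has a unique global minimizer $\widehat X$, and*

$$\|X^\nu-\widehat X\|\le\tfrac87\big(1-\tfrac34\alpha\big)^\nu\|X^0-\widehat X\|\qquad\text{for all }\nu\ge0. \tag{18}$$

***Proof*** Put $q:=\sqrt{1-\kappa^2}$, $\beta:=w_1^2/w_0^2$ and $\sigma:=\sigma_r(A)$. Define

$$\gamma:=\frac{1-q}{24\beta},\qquad c_0:=\frac\gamma{4\sqrt\beta\,C_0},\qquad\mathcal B:=\{X\in\mathbb H:\|X-A\|\le\gamma\sigma\}.$$

For $X\in\mathcal B$ and $Z\in\mathcal P(X)$, we have $d(X)\le2\gamma\sigma$, $\|A-Z\|\le3\gamma\sigma$ and $\delta(X)\le2d(X)/\sigma$. The next iterate is

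$$X^+=\Pi_{\mathbb H}(Z)+\frac{W^{(2)}}{W^{(2)}+\rho}\circ\Pi_{\mathbb H}(A-Z).$$

The entries of the fraction are at most $\beta\alpha$, and $\|\Pi_{\mathbb H}(Z)-Z\|\le q\,d(X)$ by (6). Hence

$$d(X^+)\le\|X^+-Z\|\le q\,d(X)+(1-q)\alpha\sigma/8. \tag{19}$$

Let $\widehat X$ be a global minimizer of (2). Then $f(\widehat X)\le\min_{\mathbb V_r}f$, so Lemma 1 gives

$$\|\widehat X-A\|\le\sqrt\beta\,C_0\,d(A)\le\gamma\sigma/4.$$

Since $\widehat X$ is a fixed point, (19) yields $\delta(\widehat X)\le\alpha/4$. By (16), the minimizer is unique.

We prove (18) by induction, together with $X^\nu\in\mathcal B$. Suppose that $X^0,\dots,X^{\nu-1}\in\mathcal B$. For $j<\nu$, (19) gives $\delta(X^j)\le4\gamma q^j+\alpha/4$. Consequently,

$$1-\tfrac12\big(\delta(X^j)+\delta(\widehat X)\big)\ge(1-\alpha/4)(1-3\gamma q^j).$$

We also have

$$\frac{1-\alpha}{1-\alpha/4}\le1-\frac{3\alpha}4,\qquad\prod_{j\ge0}(1-3\gamma q^j)\ge1-\frac{3\gamma}{1-q}\ge\frac78.$$

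Multiplying the inequalities (17) for $j<\nu$ proves (18). Since $\|X^0-\widehat X\|\le\gamma\sigma/2$, it follows that $\|X^\nu-A\|\le(\frac47+\frac14)\gamma\sigma$. So $X^\nu\in\mathcal B$. □

## 4 Examples on sharpness

Both examples have $k=\ell=2$ and $r=1$. We write

$$X=\begin{pmatrix}x&y\\y&z\end{pmatrix},$$

with eigenvalues $\lambda_1\ge\lambda_2$. If $\lambda_1>|\lambda_2|$, the projection onto $\mathbb M_1$ is $\lambda_1(X-\lambda_2I)/(\lambda_1-\lambda_2)$. When $A$ is diagonal and $W_{12}=1$, the update (3) then gives

$$y^{\nu+1}=\frac\rho{1+\rho}\cdot\frac{\lambda_1(X^\nu)}{\lambda_1(X^\nu)-\lambda_2(X^\nu)}\;y^\nu. \tag{20}$$

### 4.1 The orders in Theorem 2

Let $W_{ij}\equiv1$ and $A=\operatorname{diag}(a,b)$ with $a>b>0$. Let $X^0$ be positive semidefinite with $y^0\ne0$. By induction, all iterates are positive semidefinite, and for $\nu\ge1$,

$$\lambda_2(X^\nu)\ge\frac b{1+\rho},\qquad|y^\nu|\ge\Big(\frac\rho{1+\rho}\Big)^\nu|y^0|.$$

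Every KKT point of (1), and every positive semidefinite stationary point of (2), commutes with $A$ and is therefore diagonal. The convergence factor is thus at least $1-1/\rho$, and the limit is at distance at least $b/(1+\rho)$ from the feasible set. For an iterate with $\nu\ge1$ to lie within $\epsilon$ of a KKT point, we need

$$\rho\ge b/\epsilon-1\qquad\text{and}\qquad\nu\ge\rho\log(|y^0|/\epsilon).$$

By orthogonal invariance, the same holds for all positive definite $A$ with distinct eigenvalues, and these form an open set. So the orders in Theorem 2(ii) cannot be improved in general. Neither can the order $\epsilon^{-1}\log(1/\epsilon)$ in Remark 2, however the fixed parameter $\rho$ is chosen.

### 4.2 The threshold in Theorem 3

Fix any $\rho>0$ and take

$$W=\begin{pmatrix}2&1\\1&2\end{pmatrix},\qquad A=\operatorname{diag}(1+\rho,\,1+\rho/4),\qquad\widehat X=\operatorname{diag}(1+\rho,\,1).$$

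The point $\widehat X$ is stationary, with $\omega=w_0^2=1$ and $\delta(\widehat X)=\alpha$. The conditions of Theorem 3 therefore hold with equality. Inequality (16) becomes

$$F_\rho(X)-F_\rho(\widehat X)\ge\tfrac32\big((x-1-\rho)^2+(z-1)^2\big).$$

So $\widehat X$ is a global minimizer, and all global minimizers share its diagonal.

We check that $\widehat X$ is the only stationary point in the open set $\{x>|z|\}$. If a stationary point there has $y=0$, the diagonal equations give $X=\widehat X$. If it has $y\ne0$, then (20) forces $\lambda_1=(1+\rho)\lambda_2$. By (16), such a point is a global minimizer, so it has the diagonal of $\widehat X$. It then has the same trace and the same eigenvalue ratio as $\widehat X$, hence the same determinant. This forces $y=0$, a contradiction.

Thus $\widehat X$ is the unique global minimizer, and the sublevel sets of $F_\rho$ close to the minimum lie in $\{x>|z|\}$. Start pMAP in such a sublevel set with $y^0\ne0$. Then $X^\nu\to\widehat X$, while (20) gives $y^{\nu+1}/y^\nu\to1$. The convergence is not R-linear.

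The strict inequalities in Theorem 3 are therefore needed for every $\rho$. The example also shows that Theorem 2(i) cannot hold for all pairs $(A,\rho)$.

## 5 Extension to complex-valued matrices

Theorems 1–4 hold for complex $A$ and $X$, with $W$ real and nonnegative as before. We regard $\mathbb C^{k\times\ell}$ as a real Euclidean space with inner product $\operatorname{Re}\operatorname{Trace}(X^HY)$. Gradients, normal cones and semialgebraic sets are taken in this real sense.

The linear relations between minors in Lemma 1 are polynomial identities, so they remain valid over $\mathbb C$. The map $T_u$ becomes $y\mapsto u^HH_j(y)$ and is still onto. Proposition 1 and Lemma 3 use only the SVD and a Schur complement. In Sect. 2.3, the dimension $n$ is replaced by $2n$. In the proof of Theorem 3, $XX^H$ replaces $XX^T$. The remaining arguments use only the Euclidean structure and are unchanged.

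## 6 Conclusion

For positive weights and generic data, linear convergence of pMAP needs no singular value gap, apart from finitely many exceptional penalty parameters. For large $\rho$, the loss in speed and the gain in accuracy are both proportional to $\rho$, and Sect. 4.1 shows that this trade-off is attained. For arbitrary data and positive weights, the gap threshold is $1+\rho/w_0^2$. Above it the limit solves the penalty problem globally, and at it the convergence can be sublinear.

Two questions remain open here. The first is to bound the constant in Theorem 2 explicitly, for instance with high probability under random noise. The second concerns missing data, for which Theorem 3(i) gives a linear rate under a gap condition, but we have no counterpart of Theorem 2.
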